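# The Limits of Internal Calibration when the Controls are Endogenous and Covariates are Omitted at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Diegert, Masten, and Poirier (2026a) summarize the robustness of a regression coefficient by a breakdown point, and suggest judging its size against reference values computed from the observed controls. I determine how reliable such a judgment can be made when a known number of covariates is omitted uniformly at random and their correlations are unrestricted. The suggested comparison can endorse the wrong sign with probability one.

When one covariate or one group of covariates is omitted, I find the exact factor by which leave-one-out benchmarks must be inflated. It depends on the data only through an eigenvalue $\Lambda$ computed from the observed controls. For coverage above one half, the resulting interval has exactly minimax length, given bounds on $\Lambda$ and on the benchmarks and a fixed ratio of residual variances.

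When a share $q\le 1/2$ of the covariates is omitted, consider the event that the sign is wrong, the breakdown point is at least $r$, and $\Lambda\le\bar\Lambda$. Its worst-case probability is $\min\{1,q\bar\Lambda(1+r^{-2})\}$ up to universal constant factors. All results are at the population level and calibrate the treatment equation only.

## 1 Introduction

A sensitivity analysis tells us how strong the omitted variables must be to overturn a result. It does not tell us whether variables that strong are likely. Researchers usually answer that second question by looking at the covariates they do observe, a practice known as internal calibration or benchmarking.

The question is especially pressing for the method of Diegert, Masten, and Poirier (2026a), henceforth DMP. They bound omitted variable bias using a ratio $r_X$ of selection on unobservables to selection on observables, and they let the omitted variables be correlated with the controls. Their breakdown point never exceeds one. So the cutoff of one, familiar from Altonji, Elder, and Taber (2005) and Oster (2019), cannot be used. DMP instead suggest comparing the breakdown point with ratios $\rho_k$ computed from each observed control, while cautioning that this comparison carries no guarantee. Can a guarantee be attached to it, and how strong can that guarantee be?

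Any answer needs a link between observed and omitted covariates. I use the design in Diegert, Masten, and Poirier (2026b), where the omitted covariates are a uniform draw from a fixed universe. The results have three features:

1. They hold for finite universes of covariates.
2. They restrict the correlations between covariates only by ruling out perfect collinearity. The one measure of dependence that enters is computed from the observed controls.
3. The lower bounds apply to all procedures, including those that use the entire distribution of the observables.

### Overview of the Results

Section 2 describes the model. Section 3.1 defines an eigenvalue $\Lambda\ge1$, which measures how strongly the observed controls act as suppressors for each other. Theorem 1 gives a population in which every $\rho_k$ is near zero, the breakdown point is near one, and the sign is wrong, whichever covariate is omitted.

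There are two main results. The first (Theorem 2) concerns one omitted group of covariates out of $K$. To obtain an error probability of at most $j/K$, average the $j$ largest leave-one-out benchmarks and, provided $2\Lambda<j+1$, multiply by
$$\frac{j-1}{j+1-2\Lambda}.$$
For $j<K/2$, no procedure has smaller worst-case length over data with given bounds on $\Lambda$ and on that average, and a given ratio of residual variances. Corollary 1 gives the exact cutoff for DMP's breakdown point in this setting.

The second (Theorem 3) allows any share $q\le1/2$ of the groups to be omitted. The worst-case error probability of a breakdown point $r$ is then governed by the product of $q$ and $\Lambda(1+r^{-2})$. Capped at one, this product is correct up to universal constant factors. It is asymptotically exact when it is small and its second factor is large.

Section 4 applies the results to the breakdown points that DMP report.

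### Related Literature

Benchmarking against observed covariates is used by Imbens (2003) and Hosman, Hansen, and Holland (2010), among many others. Cinelli and Hazlett (2020) show that informal benchmarks can understate confounding, and derive bounds that hold if the omitted variable is at most a given multiple as strong as an observed one. McClean, Branson, and Kennedy (2024) develop inference for a general class of such models. In both papers the researcher chooses the multiple. I am not aware of earlier work that finds the best multiple, or the worst-case error probability of a breakdown point.

The idea that covariates are observed at random is due to Altonji, Elder, and Taber (2005). Altonji, Conley, Elder, and Taber (2019) combine it with a factor model. Diegert, Masten, and Poirier (2026b) use it to study limits of sensitivity parameters. Both papers let the number of covariates grow and restrict the dependence among all covariates, including the unobserved ones. Loh and Vansteelandt (2021) use a similar idea to motivate a heuristic extrapolation.

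The proofs borrow two devices. Counting the omissions for which a procedure fails is the logic of conformal prediction and the jackknife+ (Vovk, Gammerman, and Shafer 2005; Barber, Candès, Ramdas, and Tibshirani 2021). Bounding a sum of projections through the squares of its partial sums is a device of Knabe (1988). The resulting passage from the eigenvalues of subsystems to the whole system is analogous to the trickle-down theorem of Oppenheim (2018).

### Notation Remarks

As in DMP, $A^{\perp B}=A-\operatorname{cov}(A,B)\operatorname{var}(B)^{-1}B$, and $R^2_{A\sim B\bullet C}$ is the partial R-squared of $A$ on $B$ given $C$. The symbols $\mathbb P$ and $\mathbb E$ refer only to the draw of the omitted covariates.

## 2 The Baseline Model

Let $Y$ be an outcome, $X$ a treatment, and $W=(W^1,\dots,W^K)$ a universe of covariates. Each *group* $W^k$ is a scalar or a finite vector. A *population* is a distribution of $(Y,X,W)$ that satisfies the first of the following assumptions. Both are maintained throughout.

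**Assumption A1.** $\operatorname{var}(Y,X,W)$ exists and is nonsingular.

**Assumption A2** (Random omission). The set $S$ of omitted groups is uniform over the subsets of $\{1,\dots,K\}$ of size $m$, where $K$ and $m\in\{1,\dots,K-1\}$ are known.

Let $q=m/K$. Collect the omitted groups in $W_2$ and the others, renumbered in their original order, in $W_1$. Controls that are not used for calibration can be partialled out beforehand. Let $\beta_{\rm long}$ and $\beta_{\rm med}$ be the coefficients on $X$ in the regressions of $Y$ on $(1,X,W)$ and on $(1,X,W_1)$.

A *procedure* maps the distribution of $(Y,X,W_1)$ to a subset of $\mathbb R$. It is *valid at level* $\alpha$ if, in every population, it excludes $\beta_{\rm long}$ with probability at most $\alpha$.

Define
$$\omega^2=\frac{\operatorname{var}(Y^{\perp X,W_1})}{\operatorname{var}(X^{\perp W_1})},\qquad f^2=\frac{R^2_{X\sim W_1}}{1-R^2_{X\sim W_1}},\qquad \mathcal I(h)=\Big\{b:|b-\beta_{\rm med}|\le\omega\sqrt{\tfrac{h}{1-h}}\Big\},$$
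with $\mathcal I(h)=\mathbb R$ for $h\ge1$. The standard bound on omitted variable bias (Hosman et al. 2010; Cinelli and Hazlett 2020) holds for vector $W_2$ and says that
$$\beta_{\rm long}\in\mathcal I\big(R^2_{X\sim W_2\bullet W_1}\big).\tag{1}$$

Let $(\pi_1,\pi_2)$ be the coefficients in the regression of $X$ on $(1,W_1,W_2)$. DMP's parameter is $r_X=\operatorname{sd}(\pi_2'W_2)/\operatorname{sd}(\pi_1'W_1)$. In the present notation, their bounds under $r_X\le\bar r_X$ and their breakdown point (their Theorem 1 and Corollary 1) are
$$\mathcal B(\bar r_X)=\mathcal I\Big(\frac{\bar r_X^2f^2}{1-\bar r_X^2}\Big),\qquad \bar r_X^{\rm bp}=\Big(\frac{R^2_{Y\sim X\bullet W_1}}{f^2+R^2_{Y\sim X\bullet W_1}}\Big)^{1/2},$$
with $\mathcal B(\bar r_X)=\mathbb R$ for $\bar r_X\ge1$.

It is convenient to work with the share of the explained variance of treatment that is lost by omission,
$$t=1-R^2_{X\sim W_1}/R^2_{X\sim W},$$
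setting $t=0$ if $R^2_{X\sim W}=0$. For $t<1$ we have $R^2_{X\sim W_2\bullet W_1}=tf^2/(1-t)$. Hence (1) implies, for $r\in(0,1)$,
$$t\le r^2\ \Longrightarrow\ \beta_{\rm long}\in\mathcal B(r),\qquad\qquad \beta_{\rm long}\beta_{\rm med}<0\ \text{ and }\ \bar r_X^{\rm bp}\ge r\ \Longrightarrow\ t>r^2.\tag{2}$$

## 3 Calibration Analysis

### 3.1 Measuring Suppression

For a random variable $Z$ and an observed group $k$, let
$$\Delta_k(Z)=\operatorname{var}(Z^{\perp W_{1,-k}})-\operatorname{var}(Z^{\perp W_1})$$
be the explained variance lost by dropping that group. The *leave-one-out benchmarks* are
$$f_k^2=\Delta_k(X)/\operatorname{var}(X^{\perp W_1}).$$
These are the quantities that Cinelli and Hazlett (2020) multiply by a chosen constant to bound $R^2_{X\sim W_2\bullet W_1}$. Next define
$$\Lambda=\max_{a\ne0}\frac{\sum_k\Delta_k(a'W_1)}{\operatorname{var}(a'W_1)}.$$
This number is large when some index of the controls can be recovered only by using many of them together.

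**Proposition 1.** We always have $\Lambda\ge1$. If the observed groups are scalars, then the following hold.

1. $\Lambda$ is the largest eigenvalue of $\operatorname{var}(W_1)^{-1}$ after rescaling that matrix to have a unit diagonal. In particular, $\Lambda=1$ if and only if the controls are uncorrelated.
2. If $\operatorname{var}(W_1)$ is a positive diagonal matrix plus a positive semidefinite matrix of rank $\ell\ge1$, then $\Lambda<\ell+1$.

Thus strong correlation alone does not make $\Lambda$ large. With one common factor, $\Lambda<2$ however strong the factor is.

### 3.2 The Uncorrected Comparison Can Always Be Wrong

For scalar controls, let $\pi$ be the coefficient on $W_1$ in the regression of $X$ on $(1,W_1)$. DMP's reference values for selection and for endogeneity are
$$\rho_k=\frac{\operatorname{sd}(\pi_kW_{1k})}{\operatorname{sd}(\pi_{-k}'W_{1,-k})},\qquad c_k^2=R^2_{W_{1k}\sim W_{1,-k}}.$$

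**Theorem 1.** Let $m=1$, let $K\ge6$ be even, and let $\epsilon>0$. There is a Gaussian population with scalar covariates and $\beta_{\rm long}=-1$ such that, whichever covariate is omitted,
$$\beta_{\rm med}>1-\epsilon,\qquad \bar r_X^{\rm bp}>1-\epsilon,\qquad \max_k\rho_k<\frac{2}{\sqrt K},\qquad \max_kc_k^2<\frac12.$$

In this population the confounder is proportional to the sum of all $K$ covariates, and that sum has a tiny variance. Omitting any one covariate hides the confounder. Dropping a second then costs little, so the benchmarks are small. The example contradicts none of DMP's theorems. It does show that no fixed multiple of $\max_k\rho_k$ is a safe cutoff for all $K$. The danger is visible in the data, however, because $\Lambda$ is close to $K/2$.

### 3.3 Optimal Calibration with One Omitted Group

Let $\delta_j$ be the average of the $j$ largest benchmarks $f_k^2$. For integers $j\ge1$ define
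$$M_j(\Lambda)=\begin{cases}\dfrac{j-1}{j+1-2\Lambda}&\text{if }2\Lambda<j+1,\\[1ex] \infty&\text{otherwise,}\end{cases}$$
with the convention $\infty\cdot0=\infty$. Note that $M_j\ge1$ and $M_1=\infty$.

**Theorem 2.** Suppose A1 and A2 hold with $m=1$. Let $1\le j\le K-1$.

1. The interval $\mathcal I(M_j(\Lambda)\delta_j)$ is valid at level $j/K$.
2. Suppose $j<K/2$. Fix $\bar\Lambda\ge1$ and $\bar\delta,\bar\omega>0$, and let $\bar h=M_j(\bar\Lambda)\bar\delta$. Take any procedure that is valid at some level $\alpha<(j+1)/K$. Over observed distributions with $\Lambda\le\bar\Lambda$, $\delta_j\le\bar\delta$, and $\omega=\bar\omega$, the supremum of its diameter is at least
$$2\bar\omega\sqrt{\bar h/(1-\bar h)}$$
if $\bar h<1$, and is infinite otherwise. This remains true if attention is restricted to Gaussian distributions with scalar covariates.

The interval in part 1 attains the bound in part 2. So for $1/K\le\alpha<1/2$ and $j=\lfloor\alpha K\rfloor$, the theorem gives the minimax length exactly. The omitted group may have any dimension.

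The difficulty in part 1 is that the omitted group and the benchmarks are not exchangeable, even under A2. The first concerns dropping one group from $K$, and the second dropping one from $K-1$. Theorem 1 shows how different these can be. Lemma 1 in the appendix shows that the gap is controlled by the observed $\Lambda$, with no bound on the corresponding eigenvalue of the whole universe.

#### Breakdown Analysis

How often can a large breakdown point accompany the wrong sign? For $\bar\Lambda\ge1$ and $r\in(0,1)$, define
$$e(\bar\Lambda,r)=\sup_{\text{populations}}\mathbb P\big(\beta_{\rm long}\beta_{\rm med}<0,\ \bar r_X^{\rm bp}\ge r,\ \Lambda\le\bar\Lambda\big),\qquad N=\bar\Lambda\,(1+r^{-2}).$$
Let $\bar t_j(\Lambda)=1$ if $M_j(\Lambda)=\infty$. Otherwise let
$$\bar t_j(\Lambda)=\frac{M_j(\Lambda)\Lambda}{j+M_j(\Lambda)\Lambda}=\frac{(j-1)\Lambda}{(j+1)(j-\Lambda)},\quad\text{so that}\quad \Lambda\Big(1+\frac1{\bar t_j(\Lambda)}\Big)=j+1+\frac1{M_j(\Lambda)}.\tag{3}$$
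Let $j^*$ be the smallest $j$ with $\bar t_j(\bar\Lambda)\le r^2$. Since $N>2\bar\Lambda$, equation (3) gives
$$\max\{2,N-2\}\le j^*<N.\tag{4}$$

**Corollary 1.** Suppose $m=1$. For every $j\ge1$, DMP's interval $\mathcal B(\bar r_X)$ with $\bar r_X^2=\bar t_j(\Lambda)$ is valid at level $j/K$. Moreover,
$$e(\bar\Lambda,r)=\min\{j^*/K,\,1\}.$$

Thus, for $j<K$, the smallest cutoff for the breakdown point with error probability at most $j/K$ is $\sqrt{\bar t_j(\Lambda)}$. With uncorrelated controls and $j\ge2$, this is $1/\sqrt{j+1}$.

The same argument evaluates the common rule that lets the omitted variable be $\Gamma$ times as strong as the strongest control.

**Corollary 2.** Suppose $m=1$, $\bar\Lambda>1$, and $\Gamma\ge1$. Then
$$\sup_{\text{populations}}\mathbb P\big(\beta_{\rm long}\notin\mathcal I(\Gamma\delta_1),\ \Lambda\le\bar\Lambda\big)=\min\{j_\Gamma/K,\,1\},\qquad j_\Gamma=\Big\lceil1+\frac{2\Gamma(\bar\Lambda-1)}{\Gamma-1}\Big\rceil,$$
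where $j_\Gamma=\infty$ if $\Gamma=1$.

### 3.4 Allowing Many Omitted Groups

**Theorem 3.** Suppose A1 and A2 hold with $q=m/K\le1/2$. Let $\bar\Lambda\ge1$, $r\in(0,1)$, and
$$p=qN=q\bar\Lambda(1+r^{-2}).$$

1. $\frac18\min\{p,1\}\le e(\bar\Lambda,r)\le7p$.
2. $(1-2/N)(1-p)\,p\le e(\bar\Lambda,r)\le(1+80p^{1/3})\,p$.
3. The procedure that reports $\mathcal B(\bar r_X)$ with $\bar r_X^2=7q\Lambda/(\alpha-7q\Lambda)$ when $14q\Lambda<\alpha$, and $\mathbb R$ otherwise, is valid at level $\alpha$.

Part 2 shows that $e(\bar\Lambda,r)/p\to1$ as $p\to0$ and $N\to\infty$, uniformly in $K$ and $m$. The numerical constants have not been optimized.

Each lower bound comes from a single observed distribution, which has $\beta_{\rm med}>0$, $\bar r_X^{\rm bp}\ge r$, and $\Lambda\le\bar\Lambda$. Any procedure that is valid at a level below the bound must report a negative value at that distribution. So the limit cannot be avoided by changing the sensitivity parameter or by using other features of the data.

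#### Practical Recommendations for Applied Researchers

Researchers who calibrate internally should report $\Lambda$ next to the breakdown point. When one group is omitted, the breakdown point can be compared with $\sqrt{\bar t_j(\Lambda)}$. For example, with 99 observed controls and a 5% level, the cutoff is 0.41 if $\Lambda=1$ and 0.67 if $\Lambda=2$.

Two cautions apply. First, the results bound $t$ rather than $r_X$ itself. They therefore justify the interval in DMP's Theorem 1, but not DMP's refinements that add restrictions on the outcome equation or on endogeneity. Second, the probabilities do not include sampling error.

## 4 Empirical Illustration: The Frontier Experience and Culture

DMP reanalyze Bazzi, Fiszbein, and Gebresilasse (2020) using ten calibration covariates. Suppose one further covariate is omitted at random, so that $K=11$, and treat their estimated breakdown points as population values. They do not report $\Lambda$ and I have not computed it. Table 1 therefore evaluates Corollary 1 at several values.

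**Table 1.** Worst-case error probability $e(\bar\Lambda,r)$.

| Outcome | $r$ | $\bar\Lambda=1$ | $\bar\Lambda=1.5$ | $\bar\Lambda=2$ | $\bar\Lambda=3$ |
|---|---|---|---|---|---|
| Republican vote share | 0.804 | 2/11 | 3/11 | 4/11 | 7/11 |
| Property tax rate | 0.726 | 2/11 | 3/11 | 5/11 | 8/11 |
| Three survey outcomes | below 0.06 | 1 | 1 | 1 | 1 |

The ranking of the outcomes agrees with DMP's. But with ten controls, even a breakdown point of 80% gives only a modest guarantee. These are worst cases over populations, and they do not show that any of the estimates has the wrong sign.

## 5 Conclusion

Under random omission, internal calibration can be given a guarantee without restricting the endogeneity of the controls. Its cost is measured by one observable eigenvalue. This paper finds that cost exactly for one omitted group, and finds the error probability of the breakdown point up to constants when at most half of the groups are omitted. Exact values for several omitted groups, and optimal calibration of the outcome equation, are not derived here.

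## Appendix A: An Inequality for Leave-One-Out Projections

Let $\mathcal H$ be the span of the centered components of $W$, with covariance as the inner product. Let $x$ be the projection of $X$ on $\mathcal H$. For a set $A$ of groups, let $Q_A$ be the orthogonal projection on the span of the groups outside $A$, and let $P_A=I-Q_A$. The range of $P_A$ grows with $A$. Write $P_i$ and $P_{ik}$ when $A$ has one or two elements.

When $S$ is omitted, we have
$$\Delta_k(X)=\langle x,(P_{S\cup k}-P_S)x\rangle,\qquad R^2_{X\sim W_2\bullet W_1}=\frac{\|P_Sx\|^2}{\operatorname{var}(X^{\perp W_1})},$$
and $t=\|P_Sx\|^2/\|x\|^2$ if $x\ne0$. The observed $\Lambda$ is the largest eigenvalue $\Lambda_S$ of $\sum_{k\notin S}(P_{S\cup k}-P_S)$. By A1, each summand is a nonzero projection whose range lies in that of $Q_S$. Hence $\Lambda_S\ge1$.

**Lemma 1.** Let $J$ be a set of $s\ge3$ groups with $\Lambda_i<s/2$ for all $i\in J$. Let $F_i=\sum_{k\in J\setminus i}(P_{ik}-P_i)$. Then for every $z\in\mathcal H$,
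$$\sum_{i\in J}\|P_iz\|^2\le\sum_{i\in J}M_{s-1}(\Lambda_i)\,\frac{\langle z,F_iz\rangle}{s-1}.$$

*Proof.* All sums are over $J$. Note that $F_i=Q_iF_iQ_i$ and $0\preceq F_i\preceq\Lambda_iQ_i$. Define the commuting operators
$$F=\sum_iP_i,\qquad G=\sum_iQ_i=sI-F,\qquad T=(s-2)I+F.$$
Clearly $T\succ0$. A vector annihilated by two different $Q_i$ is orthogonal to every group, so $G\succ0$ as well.

**Step 1.** For any $w,y\in\mathcal H$, the vector $(P_i+P_k)y$ lies in the range of $P_{ik}$. Therefore
$$\|P_{ik}w\|^2\ge2\langle w,(P_i+P_k)y\rangle-\|(P_i+P_k)y\|^2.$$
We have $\sum_{i<k}(P_i+P_k)=(s-1)F$ and $\sum_{i<k}(P_i+P_k)^2=(s-2)F+F^2=FT$. Summing over $i<k$ with $y=(s-1)T^{-1}w$ gives $\sum_{i<k}P_{ik}\succeq(s-1)^2FT^{-1}$. Since $2(s-1)I-T=G$,
$$\sum_iF_i=2\sum_{i<k}P_{ik}-(s-1)F\succeq(s-1)FGT^{-1}.$$
Since $sT-2(s-1)F=(s-2)G$, it follows that
$$\sum_i(sQ_i-2F_i)\preceq(s-2)G^2T^{-1}.\tag{5}$$

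**Step 2.** Let $A_i=sI-2F_i$, which is positive definite. For any $w$, completing the square gives
$$\langle Q_iz,A_i^{-1}Q_iz\rangle\ge2\langle Q_iz,Q_iw\rangle-\langle Q_iw,A_iQ_iw\rangle=2\langle z,Q_iw\rangle-\langle w,(sQ_i-2F_i)w\rangle.$$
Sum over $i$, apply (5), and take $w=G^{-1}Tz/(s-2)$. This yields
$$\sum_i\langle Q_iz,A_i^{-1}Q_iz\rangle\ge\frac{\langle z,Tz\rangle}{s-2}.$$

**Step 3.** We have $sA_i^{-1}=I+2F_iA_i^{-1}\preceq I+2F_i/(s-2\Lambda_i)$. Combined with Step 2, this gives
$$2\sum_i\frac{\langle z,F_iz\rangle}{s-2\Lambda_i}\ge\Big\langle z,\Big(\frac{s}{s-2}T-G\Big)z\Big\rangle=\frac{2(s-1)}{s-2}\langle z,Fz\rangle.$$
The claim follows because $M_{s-1}(\Lambda_i)=(s-2)/(s-2\Lambda_i)$. ∎

Let $g(b)=b/(1+b)$. This function is increasing, concave, and subadditive on $[0,\infty)$.

**Lemma 2.** Let $z_1,z_2\in\mathcal H$ satisfy $\|z_1\|^2+\|z_2\|^2=1$. Let $b_i=\|P_iz_1\|^2+\|P_iz_2\|^2$.

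1. For each integer $j\ge1$, at most $j$ groups satisfy $b_i>\bar t_j(\Lambda_i)$.
2. For each $y>0$, at most $1/y$ groups satisfy $g(b_i)/\Lambda_i\ge y$.

*Proof.* For part 1, suppose a set $J$ of $j+1$ groups satisfies the inequality. Since $b_i\le1$, each has $\Lambda_i<(j+1)/2$, so $j\ge2$. By (3), the inequality can be written as $b_i>M_j(\Lambda_i)\Lambda_i(1-b_i)/j$. Now apply Lemma 1 to $z_1$ and to $z_2$, add the results, and use $F_i\preceq\Lambda_iQ_i$. This gives $\sum_Jb_i\le\sum_JM_j(\Lambda_i)\Lambda_i(1-b_i)/j$, a contradiction.

For part 2, let $j=\lfloor1/y\rfloor$. If $g(b_i)/\Lambda_i\ge y$, then $2\Lambda_i\le\Lambda_i(1+1/b_i)<j+1$. So $M_j(\Lambda_i)$ is finite, and (3) implies $b_i>\bar t_j(\Lambda_i)$. Now apply part 1. ∎

## Appendix B: The Least Favorable Populations

Fix $j\ge1$ and $\varrho\in(-1/j,0]$. Define
$$\lambda=1+(j-1)\varrho,\qquad \Lambda_\varrho=\frac{1-\varrho}{1+(j-2)\varrho},\qquad M_\varrho=\frac{1+(j-2)\varrho}{1+j\varrho}.$$
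For $j\ge2$, $\Lambda_\varrho$ ranges over $[1,(j+1)/2)$ and $M_\varrho=M_j(\Lambda_\varrho)$. For $j=1$, $\Lambda_\varrho=1$ and $M_\varrho$ ranges over $[1,\infty)$. In both cases,
$$\sup_{\varrho:\,\Lambda_\varrho\le\bar\Lambda}M_\varrho=M_j(\bar\Lambda),\qquad \sup_{\varrho:\,\Lambda_\varrho\le\bar\Lambda}\frac{M_\varrho\Lambda_\varrho}{j+M_\varrho\Lambda_\varrho}=\bar t_j(\bar\Lambda).\tag{6}$$

Let $U_1,\dots,U_j$ be a *block* of jointly normal variables with unit variances, common correlation $\varrho$, and sum $B$. Let $V$ be a possibly empty nondegenerate Gaussian vector. Let $\varepsilon_X,\varepsilon_Y,\varepsilon_0$ be standard normal. The block, $V$, and the three errors are mutually independent.

Set $\tau=\sqrt{(1-\varrho)(1+j\varrho)/\lambda}$ and $a=\tau/(1-\varrho)$. For $\beta\in\mathbb R$, $\bar\omega>0$, $u>0$, $u^2+v^2<1$, and any vectors $\theta_X,\theta_Y$, let
$$\begin{aligned}X&=uaB+\theta_X'V+\varepsilon_X,\\ Y&=\beta X+\bar\omega vaB+\theta_Y'V+\bar\omega\varepsilon_Y,\\ U_0&=(\varrho/\lambda)B+\tau\zeta,\qquad \zeta=u\varepsilon_X+v\varepsilon_Y+\sqrt{1-u^2-v^2}\,\varepsilon_0.\end{aligned}$$

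**Lemma 3.** The law of $(Y,X,U_0,\dots,U_j,V)$ is nondegenerate and is unchanged by permuting $U_0,\dots,U_j$. Treat all covariates as scalar groups, with $W_1=(U_1,\dots,U_j,V)$ and $W_2=U_0$. Then:

1. $\beta_{\rm med}=\beta$, $\omega=\bar\omega$, and $\beta_{\rm long}=\beta-\bar\omega uv/(1-u^2)$.
2. $\Lambda$ is the larger of $\Lambda_\varrho$ and its value for $V$ alone.
3. Each observed $U_k$ has $f_k^2=u^2/M_\varrho$. If $\theta_X=0$, then $f^2=ju^2/(M_\varrho\Lambda_\varrho)$.

*Proof.* Each of $X,Y,U_0$ introduces a new error, so the law is nondegenerate. For $k\ge1$ we have $\operatorname{cov}(U_k,B)=\lambda$, and so $\operatorname{var}(B)=j\lambda$. Hence $\operatorname{cov}(U_0,U_k)=\varrho$ and $\operatorname{var}(U_0)=j\varrho^2/\lambda+\tau^2=1$. Next,
$$\operatorname{cov}(U_0,X)=uaj\varrho+\tau u=ua\lambda=\operatorname{cov}(U_k,X).$$
The same calculation applies to $Y-\beta X$, and all of $U_0,\dots,U_j$ are uncorrelated with $V$. This proves the permutation invariance.

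The values of $\beta_{\rm med}$ and $\omega$ are immediate. The residual $X^{\perp W}=\varepsilon_X-u\zeta$ has variance $1-u^2$ and covariance $-uv$ with $\varepsilon_Y$. This gives $\beta_{\rm long}$.

The residual variance of an observed $U_k$ given the other observed covariates is $(1-\varrho)\lambda/(1+(j-2)\varrho)=\lambda\Lambda_\varrho$. The smallest eigenvalue of the block's variance matrix is $\lambda$. So the block alone has $\Lambda=\Lambda_\varrho$, and part 2 follows from independence. Part 3 follows from $a^2\lambda\Lambda_\varrho=1/M_\varrho$ and $\operatorname{var}(X^{\perp W_1})=1$. ∎

**Lemma 4.** Let $2\le s\le\min\{j^*,K-m+1\}$. Let $E$ be the event that exactly one of the first $s$ groups is omitted. There is a population in which the observed distribution is the same throughout $E$ and satisfies $\Lambda\le\bar\Lambda$, $\bar r_X^{\rm bp}\ge r$, and $\beta_{\rm med}>0>\beta_{\rm long}$. Consequently
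$$e(\bar\Lambda,r)\ge\mathbb P(E)\ge sq(1-sq).$$

*Proof.* Let $j=s-1$. Then $j<j^*$, so $\bar t_j(\bar\Lambda)>r^2$. By (6), choose $\varrho$ with $\Lambda_\varrho\le\bar\Lambda$ and $M_\varrho\Lambda_\varrho/(j+M_\varrho\Lambda_\varrho)>r^2$. Use Lemma 3 with $\theta_X=\theta_Y=0$, $\bar\omega=1$, any $u\in(0,1)$, and $V$ made of $K-s$ independent standard normals. Put $U_0,\dots,U_j$ first. On $E$ the observed distribution is always the same, and the components of $V$ affect none of the quantities of interest.

As $\beta$ increases to $u/\sqrt{1-u^2}$, the partial R-squared $R^2_{Y\sim X\bullet W_1}=\beta^2/(1+\beta^2)$ tends to $u^2$. So $(\bar r_X^{\rm bp})^2$ tends to $M_\varrho\Lambda_\varrho/(j+M_\varrho\Lambda_\varrho)$. Fix a positive $\beta$ below the limit with $\bar r_X^{\rm bp}>r$. Then $\beta_{\rm long}<0$ for $v$ close enough to $\sqrt{1-u^2}$.

Finally, let $n$ count the omitted groups among the first $s$. Then $\mathbf 1\{n=1\}\ge n-n(n-1)$, $\mathbb En=sq$, and $\mathbb E[n(n-1)]\le s^2q^2$. ∎

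## Appendix C: Proofs of the Main Results

**Proof of Proposition 1.** Appendix A shows that $\Lambda\ge1$. Suppose there are $d$ scalar controls. Let $\Theta=\operatorname{var}(W_1)^{-1}$, and let $D$ be its diagonal. Then $\Delta_k(a'W_1)=a_k^2/\Theta_{kk}$. So $\Lambda=\max_a a'D^{-1}a/a'\Theta^{-1}a$, the largest eigenvalue of $C=D^{-1/2}\Theta D^{-1/2}$. Since $C$ has trace $d$, we have $\Lambda=1$ exactly when $C=I$.

Part 2 is trivial if $d\le\ell$. Otherwise rescale the controls so that $\Theta^{-1}=I+LL'$, where $L$ has $\ell$ columns. Then $D\preceq I$. On the null space of $L'$ we have $a'\Theta a=a'a\ge a'Da$. So $C$ has at least $d-\ell$ eigenvalues that are at least one. The other eigenvalues are positive and all $d$ sum to $d$, so the largest is below $\ell+1$. ∎

**Proof of Theorem 1.** Let $U_1,\dots,U_K,Z,\varepsilon_X,\varepsilon_Y$ be independent standard normals, and let $\bar U$ be the average of the $U_k$. For $a,\eta>0$ let
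$$W^k=U_k-\bar U+\eta Z,\qquad X=a\sum_{k\le K/2}(U_k-\bar U)+Z+\varepsilon_X,\qquad Y=-X+4Z+\varepsilon_Y.$$
The covariates span $Z$ and all the $U_k-\bar U$. So A1 holds and $\beta_{\rm long}=-1$.

Omit covariate $i$ and first set $\eta=0$. The observed variance matrix is still nonsingular, and $W_1$ spans all the $U_k-\bar U$. Thus $X^{\perp W_1}=Z+\varepsilon_X$ and $Y^{\perp W_1}=3Z-\varepsilon_X+\varepsilon_Y$. This gives $\beta_{\rm med}=1$ and $R^2_{Y\sim X\bullet W_1}=2/11$.

A sum of $n$ of the variables $U_k-\bar U$ has variance $n(K-n)/K$. So $f^2=a^2K/8$, and $\bar r_X^{\rm bp}>1-\epsilon$ for small $a$. Fix such an $a$.

The coefficients $\pi_k$ all equal $a$, or all equal $-a$, on the half of the covariates that does not contain $i$. They are zero on the other half. Hence $\rho_k^2$ is either zero or $4(K-1)/(K^2-4)<4/K$.

The residual of $W^k$ on the other observed controls is $(U_k-U_i)/2$. Hence $c_k^2=1-K/(2(K-1))<1/2$. The smallest eigenvalue of $\operatorname{var}(W_1)$ is $1/K$, so $\Lambda=K/2$.

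All these observed quantities are continuous at $\eta=0$. The strict inequalities therefore hold for all $i$ when $\eta>0$ is small. ∎

**Proof of Theorem 2.** *Part 1.* Suppose the interval fails for each omission in a set $J$ of size $j+1$. Then each $i\in J$ has $M_j(\Lambda_i)<\infty$, so $j\ge2$ and Lemma 1 applies. By (1), when $i$ is omitted we have $R^2_{X\sim W_2\bullet W_1}>M_j(\Lambda_i)\delta_j$. The average of the $j$ largest benchmarks is at least their average over $J\setminus i$. Therefore
$$\|P_ix\|^2>M_j(\Lambda_i)\langle x,F_ix\rangle/j\qquad\text{for all }i\in J.$$
Summing over $J$ contradicts Lemma 1.

*Part 2.* Choose $\varrho$ with $\Lambda_\varrho\le\bar\Lambda$, and $u\in(0,1)$ with $u^2\le M_\varrho\bar\delta$. By (6), $u^2$ can be arbitrarily close to $\min\{\bar h,1\}$. Let $W_1$ consist of two independent blocks of size $j$, with sums $B$ and $\tilde B$, followed by $K-1-2j$ independent standard normals. For $0<v<\sqrt{1-u^2}$ let
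$$X=ua(B+\tilde B)+\varepsilon_X,\qquad Y=\bar\omega va(B-\tilde B)+\bar\omega\varepsilon_Y.$$
By Lemma 3, this distribution has $\Lambda\le\bar\Lambda$, $\delta_j\le\bar\delta$, and $\omega=\bar\omega$.

Apply the construction of Appendix B to either block, with all other covariates in $V$, and insert $U_0$ next to that block. This gives two populations, with $\beta_{\rm long}=\mp\bar\omega uv/(1-u^2)$. In each, the distribution above is observed with probability at least $(j+1)/K>\alpha$. A valid procedure must therefore report a set containing both values. Let $v$ increase to $\sqrt{1-u^2}$, and then let $u^2$ approach $\min\{\bar h,1\}$. ∎

**Proof of Corollary 1.** Lemma 2 with $z_1=x/\|x\|$ and $z_2=0$ gives $\mathbb P(t>\bar t_j(\Lambda))\le j/K$. This also holds if $x=0$. Validity follows from (2).

By (2) and the monotonicity of $\bar t_j$, the event that defines $e(\bar\Lambda,r)$ implies $t>\bar t_{j^*}(\Lambda)$. So $e(\bar\Lambda,r)\le j^*/K$. For the lower bound, use Lemma 4 with $s=\min\{j^*,K\}$, noting that $\mathbb P(E)=s/K$ when $m=1$. ∎

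**Proof of Corollary 2.** We have $M_j(\bar\Lambda)\le\Gamma$ if and only if $j\ge j_\Gamma$. Since $\delta_j\le\delta_1$, Theorem 2 gives the upper bound.

For the lower bound let $j=\min\{j_\Gamma,K\}-1$. By (6), choose $\varrho$ with $\Lambda_\varrho\le\bar\Lambda$ and $M_\varrho>\Gamma$. Use Lemma 3 with $\theta_X=\theta_Y=0$ and with $V$ standard normal. Whenever one of $U_0,\dots,U_j$ is omitted, $\Gamma\delta_1<u^2$. So $\beta_{\rm long}\notin\mathcal I(\Gamma\delta_1)$ for these $j+1$ omissions when $v^2$ is close to $1-u^2$. ∎

**Proof of Theorem 3.**

*Lower bounds.* If $q>1/4$, use Lemma 4 with $s=2$. Then $\mathbb P(E)=2q(K-m)/(K-1)\ge q>1/8$.

If $q\le1/4$, take $s=\min\{j^*,\lfloor1/(2q)\rfloor\}$, so that $2\le s\le K/2$. By (4), $j^*\ge N/2$. Hence $\min\{p/2,1/4\}\le sq\le1/2$, and $sq(1-sq)\ge\frac18\min\{p,1\}$. This proves the lower bound in part 1.

The lower bound in part 2 is trivial if $p\ge1$. If $p<1$, then $j^*<N<K/m\le K-m+1$. Lemma 4 with $s=j^*$ and (4) give $e(\bar\Lambda,r)\ge(N-2)q(1-p)$, as claimed.

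*Upper bounds.* If $x=0$, then $t=0$ and no error occurs. Otherwise rescale so that $\|x\|=1$. For a set $A$ of omitted groups define
$$t_A=\|P_Ax\|^2,\qquad w_A=g(t_A)/\Lambda_A.$$
Then $w_\emptyset=0$. By (2), the event that defines $e(\bar\Lambda,r)$ implies $w_S\ge1/N$. I bound the tail of $w_S$ by omitting groups one at a time.

**Step 1: One further omission.** Fix $A$ with $|A|<m$, and regard the remaining groups as the universe. Its projections are $\tilde P_i=P_{A\cup i}-P_A$ and $\tilde P_{ik}=P_{A\cup\{i,k\}}-P_A$. After omitting $i$, its observed eigenvalue is $L_i=\Lambda_{A\cup i}$.

Let $L=\Lambda_A$, and let $v$ be a unit eigenvector of $\sum_i\tilde P_i$ with eigenvalue $L$. For $i\notin A$ define
$$a_i=\|\tilde P_iv\|^2,\quad d_i=t_{A\cup i}-t_A,\quad b_i=t_Aa_i+d_i,\quad \xi_i=\frac{g(b_i)}{L_i},\quad D_i=(1-a_i)\xi_i.$$
These $b_i$ are those of Lemma 2 for $z_1=\sqrt{t_A}\,v$ and $z_2=Q_Ax$. Hence
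$$\#\{i:\xi_i\ge y\}\le1/y\quad\text{for all }y>0,\qquad\text{and}\qquad\sum_ib_i\le L.\tag{7}$$

Next let $z=v-\tilde P_iv$, so that $\tilde P_iz=0$ and $\|z\|^2=\langle z,v\rangle=1-a_i$. By the Cauchy–Schwarz inequality,
$$L\|z\|^2=\sum_{k\ne i}\langle z,\tilde P_kv\rangle=\sum_{k\ne i}\langle(\tilde P_{ik}-\tilde P_i)z,\tilde P_kv\rangle\le\sqrt{L_i\|z\|^2}\,\sqrt L.$$
Thus $L_i\ge(1-a_i)L$. Since $g(b)\le b$, this gives $D_i\le b_i/L$, and so
$$\sum_iD_i\le1.\tag{8}$$

**Step 2: Two recursions.** For $a\in[0,1]$ and $d\ge0$,
$$g(t_A+d)-(1-a)g(t_A)\le g(t_Aa+d).$$
This holds at $a=0$ by subadditivity and at $a=1$ with equality. It holds in between because the left side is linear in $a$ and the right side is concave. Divide by $L_i$ and use $(1-a_i)/L_i\le1/L$ to obtain
$$w_{A\cup i}\le w_A+\xi_i.\tag{9}$$

Concavity also gives $a_ig(t_A+d_i)\le g(a_i(t_A+d_i))\le g(b_i)$, so $a_iw_{A\cup i}\le\xi_i$. If $a_i>1/2$, this implies $w_{A\cup i}\le\xi_i+D_i/a_i\le\xi_i+2D_i$. If $a_i\le1/2$, then $\xi_i\le2D_i$ and (9) applies. In either case,
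$$w_{A\cup i}\le\max\{w_A,\xi_i\}+2D_i.\tag{10}$$

**Step 3: Parts 1 and 3.** Draw $S$ sequentially without replacement. At step $l$ there are $n_l=K-l+1$ choices. Let $\xi^{(l)}$ and $D^{(l)}$ be the values of $\xi_i$ and $D_i$ for the chosen group. By (7) and (8), conditional on the earlier steps,
$$\mathbb P(\xi^{(l)}\ge y)\le\frac1{n_ly},\qquad \mathbb ED^{(l)}\le\frac1{n_l}.\tag{11}$$
Let $H=\sum_l1/n_l$. Then $H\le-\log(1-q)\le\min\{q\log4,\ q/(1-q)\}$.

Let $\xi^*=\max_l\xi^{(l)}$, so that $\mathbb P(\xi^*\ge y)\le H/y$. Iterating (10) gives $w_S\le\xi^*+2\sum_lD^{(l)}$. Therefore
$$\tfrac34y\,\mathbf 1\{w_S\ge y\}\le\big(\min\{\xi^*,y\}-y/4\big)_++2\sum_lD^{(l)}.$$
The first term on the right has mean at most $\int_{y/4}^y(H/u)\,du=H\log4$. The second has mean at most $2H$. Hence
$$\mathbb P(w_S\ge y)\le\tfrac43(2+\log4)H/y\le7q/y.$$
Taking $y=1/N$ proves the upper bound in part 1. If the interval in part 3 fails, then $t>\bar r_X^2$ by (2), and so $w_S>7q/\alpha$. Taking $y=7q/\alpha$ proves part 3.

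**Step 4: Part 2.** I use the standard argument that a heavy-tailed sum becomes large through a single jump. Let $y=1/N$, $\epsilon\in(0,1)$, and $\eta=\epsilon y/5$. Apply (9) at a step $l^*$ where $\xi^*$ is attained, and (10) at all other steps. This gives
$$w_S\le\xi^*+\max_{l\ne l^*}\xi^{(l)}+2\sum_{l\ne l^*}D^{(l)},$$
where an empty maximum is zero. Let $\bar D=\sum_lD^{(l)}\mathbf 1\{\xi^{(l)}<\eta\}$. Then $w_S<y$ unless one of the following occurs.

1. $\xi^*\ge(1-\epsilon)y$. This has probability at most $HN/(1-\epsilon)$.
2. Two steps have $\xi^{(l)}\ge\eta$. By (11), this has probability at most $H^2/(2\eta^2)$.
3. $\bar D\ge2\eta$. The summands of $\bar D$ lie in $[0,\eta]$. So (11) and iterated conditioning give $\mathbb E\,c^{\bar D/\eta}\le\exp((c-1)H/\eta)$ for $c\ge1$. Markov's inequality with $c=2\eta/H$ bounds the probability by $\exp(2)H^2/(4\eta^2)$. This bound is trivial if $2\eta<H$.

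Adding the three bounds gives
$$e(\bar\Lambda,r)\le\frac{HN}{1-\epsilon}+60\Big(\frac{HN}{\epsilon}\Big)^2.$$
Suppose $p\le1/8$ and take $\epsilon=p^{1/3}$. Since $q<p/2$, we have $HN\le p(1+p)$. The right side is then at most
$$p(1+p)(1+2p^{1/3})+60(1+p)^2p^{4/3}\le(1+80p^{1/3})\,p.$$
If $p>1/8$, the claim follows from part 1. ∎
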